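# On logarithmic concave integrals and convex programs of polynomial size

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We show that the integral of a logarithmic concave function over some of its variables can be replaced, up to a small relative error, by a maximum over polynomially many variables. Bounds on the support and the values of the function are needed, but only their logarithms enter the count. It follows that volumes of polytopes, and probabilistic constraints with a normally distributed right hand side, can be approximated by linear programs of polynomial size.

We call a function logarithmic concave if it has the form $e^{-V}$, where $V$ is convex with values in $(-\infty,\infty]$. A polyhedron has *size* at most $s$ if it is a projection of the solution set of at most $s$ linear inequalities in at most $s$ variables. The size of a polyhedral convex function is that of its epigraph. The letter $C$ and the symbol $O$ refer to absolute constants.

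Our starting point is Theorem 6 of PRÉKOPA [22].

**Theorem 1.** *If $f(x,y)$ is logarithmic concave on $R^{m+n}$, then $\int f(x,y)\,dy$ is logarithmic concave on $R^m$.*

This theory was created for stochastic programming [21]. It shows that $\{b: P(A\zeta\le b)\ge p\}$ is convex whenever $\zeta$ has a logarithmic concave density, but it gives no system of constraints describing that set. With a maximum in place of the integral, Theorem 1 is trivial and the description is explicit: one keeps $y$ as an additional variable. Our main result reduces the integral to such a maximum.

**Theorem 2.** *Let $0<\varepsilon<1$, $0<a\le 1$, $0<r<R$ and $s=(m+n+1/\varepsilon+\log\frac{R}{ar})^C$. There are an integer $N\le s$ and a random convex quadratic function $q$ on $(R^n)^N$, depending only on these parameters, with the following property.*

*Let $f:R^{m+n}\to[0,1]$ be upper semicontinuous, logarithmic concave, and zero outside the ball of radius $R$ about the origin. Let $X$ be the set of those $x$ for which $f\ge a$ on some ball of radius $r$ with centre of the form $(x,y)$. Then with probability at least $1-\varepsilon$ we have, for all $x\in X$ simultaneously,*

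$$e^{-\varepsilon}\int f(x,y)\,dy\ \le\ \max_{y_1,\dots,y_N}\ e^{-q(y_1,\dots,y_N)}\prod_{k=1}^N f(x,y_k)^{1/N}\ \le\ e^{\varepsilon}\int f(x,y)\,dy. \tag{1.1}$$

*The function $q$ may also be taken polyhedral, of size at most $s$, instead of quadratic.*

In Section 4 we obtain a linear program whose optimum is within $\varepsilon$ of $\log\operatorname{vol}\{y:Ay\le b\}$ for every $b$ such that this polytope lies in a given ball of radius $R$ and contains a ball of radius $r$. Its size is polynomial in the dimensions, $1/\varepsilon$ and $\log(R/r)$. We also show that a joint probabilistic constraint with normal right hand side and risk $\delta\le 1/2$ can be replaced by a polyhedron, at the cost of a factor $1+\varepsilon$ in the risk. Here the size is polynomial in the number of rows, $1/\varepsilon$ and $\log(1/\delta)$.

As far as we know, no approximations of this accuracy and size were available. For independent components the probabilistic constraint is separable [18]. In the dependent case, the convex approximations of CALAFIORE and CAMPI [8] and of NEMIROVSKI and SHAPIRO [19] are conservative and do not in general converge to the true feasible set. The sample approximation of LUEDTKE and AHMED [17] converges but is not convex. BARVINOK and RUDELSON [2] estimate the volume by one small convex program, within a factor exponential in the number of equations. The variational formula of BOUÉ and DUPUIS [6] and BORELL [5] is exact, but it is a problem of stochastic control, whose scenario tree grows exponentially with the number of time steps.

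Single values of the integral can be approximated in random polynomial time [9], [15]. This does not provide a small linear program: some spectrahedra with short descriptions have no good polyhedral approximation of polynomial size [7]. In this respect integration turns out to behave like conic quadratic constraints, which do have such approximations [3].

We now describe $q$. Let $\gamma$ be the standard normal distribution on $R^n$. For a lower semicontinuous convex $V:R^n\to[0,\infty]$ put

$$W(V)=-\log\int e^{-V}d\gamma .$$

Take $S>0$ and distinct points $z_1,\dots,z_N$ of the plane. The matrix $\mathbf K=(e^{-|z_k-z_l|^2})$ is positive definite. Let $\xi_1,\dots,\xi_N\in R^n$ be jointly normal with mean zero and $\mathbf E\,\xi_k\xi_l^{\top}=\mathbf K_{kl}I$. Define

$$q(y)=\frac1{2S}\sum_{k,l}(\mathbf K^{-1})_{kl}\,(y_k-\xi_k)\cdot(y_l-\xi_l),\qquad \widehat W(V)=\min_{y}\Big\{\frac1N\sum_{k=1}^N V(y_k)+q(y)\Big\}. \tag{1.2}$$

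**Theorem 3.** *For every integer $M\ge C$ there are explicit $S$, $N\le M^C$ and $z_1,\dots,z_N$ such that*

$$P\big(|\widehat W(V)-W(V)|>1/M\big)\le e^{-M}$$

*whenever $n\le M$ and $V:R^n\to[0,\infty]$ is lower semicontinuous and convex with $W(V)\le M$.*

The exponent is very large; our proof gives $N=M^{1248}$. The results concern what convex and linear programs can express, and we claim no faster algorithm. We count variables and inequalities, not the digits of the coefficients.

**2. An integral identity and two inequalities.** The use of an auxiliary plane comes from the dimensional reduction of PARISI and SOURLAS [20]. They related the equation $(m^2-\Delta)\varphi+\nabla V(\varphi)=\text{white noise}$ in the plane to a density on $R^n$. Rigorous proofs, by supersymmetry, are due to KLEIN, LANDAU and PEREZ [13] and to ALBEVERIO, DE VECCHI and GUBINELLI [1]. Theorem 4 below, including its boundary factor, is the counterpart of their formula for a smooth kernel. We prove it by integration by parts and then use it to estimate an optimal value. Optimal values of randomly perturbed problems were used for discrete partition functions in [10].

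On the plane let $d\mu=dz/\pi$. Thus $d\mu=ds\,d\theta/2\pi$ with $s=|z|^2$, and the disc $D_S=\{|z|^2\le S\}$ has measure $S$. For pairs $\alpha$ of nonnegative integers put

$$e_\alpha(z)=e^{-|z|^2}\frac{(\sqrt2\,z)^\alpha}{\sqrt{\alpha!}},\qquad\text{so that}\qquad \sum_\alpha e_\alpha(z)e_\alpha(z')=K(z,z'):=e^{-|z-z'|^2}.$$

The $C^1$ norms of the $e_\alpha$ on any disc are summable.

Let $\mathcal H$ be the Hilbert space of square summable families $u=(u_\alpha)$ of vectors of $R^n$. Write $\varphi_u=\sum u_\alpha e_\alpha$, and for $v\in R^n$ write $e(z)\otimes v=(e_\alpha(z)v)_\alpha$. Note that $|\varphi_u(z)|\le|u|$. Let the $g_\alpha$ be independent with distribution $\gamma$, and put $\Xi=\sum g_\alpha e_\alpha$. We may take $\xi_k=\Xi(z_k)$. The least value of $|u|^2$ subject to $\varphi_u(z_k)=y_k-\xi_k$ for all $k$ is $2Sq(y)$, hence

$$\widehat W(V)=\min_{u\in\mathcal H}\Big\{\frac{|u|^2}{2S}+\frac1N\sum_k V\big(\Xi(z_k)+\varphi_u(z_k)\big)\Big\}. \tag{2.1}$$

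Call $V$ *regular* if it is convex, nonnegative and smooth, with bounded derivatives of every positive order. A *weight* is a nonnegative nonincreasing function $w$ on $[0,\infty)$ with bounded support. In integrals over the plane, $w$ and $w'$ are evaluated at $|z|^2$. For regular $V$ define

$$\mathcal E(w)=\min_{u\in\mathcal H}\Big\{\frac{|u|^2}2+\int w\,V(\Xi+\varphi_u)\,d\mu\Big\},\qquad \mathcal E_S=\mathcal E(1_{[0,S]}).$$

Let $u$ be the unique minimizer, and put $\varphi=\Xi+\varphi_u$ and $p=\nabla V(\varphi)$. Then

$$u=-\int w\; e(z)\otimes p(z)\,d\mu(z). \tag{2.2}$$

For a Lipschitz weight we also put

$$B(w)=-\int w'\,V(\varphi)\,d\mu\ \ge 0 .$$

**Theorem 4.** *If $V$ is regular and $w$ is a Lipschitz weight, then*

$$\mathbf E\,e^{-B(w)}=\int e^{-w(0)V}d\gamma. \tag{2.3}$$

Proof. Suppose first that $w$ is continuously differentiable. Fix a closed disc $D$ about the origin whose interior contains the support of $w(|z|^2)$. Put $H=w\nabla^2V(\varphi)$ and

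$$\mathcal Ah=h+\int e(z)\otimes H(z)\varphi_h(z)\,d\mu(z),\qquad G(z,z')v=\varphi_{\mathcal A^{-1}(e(z')\otimes v)}(z).$$

The operator $\mathcal A$ on $\mathcal H$ is symmetric and $\mathcal A\ge I$. Regard $K$ and $G$ as integral operators on $(D,\mu)$, and $H$ as a multiplication operator. From $\mathcal A^{-1}(\mathcal A-I)=(\mathcal A-I)\mathcal A^{-1}=I-\mathcal A^{-1}$ we get $GHK=KHG=K-G$. So $T=I-GH$ satisfies

$$T=(I+KH)^{-1},\qquad TK=KT^*=G. \tag{2.4}$$

By the implicit function theorem applied to (2.2), $\varphi$ is a smooth function of $\Xi\in C(D,R^n)$ with bounded first and second derivatives. The first derivative is $T$. A variation $h$ of $\varphi$ causes the variation $-G\,(w\nabla^3V(\varphi)h)\,T$ of $T$.

Let $x(z)$ be the first coordinate of $z$, and let $\partial$ be the corresponding derivative. The kernel $\partial_zK(z,z')$ belongs to the operator $-2(xK-Kx)$. Since $x$ commutes with $H$, (2.4) gives

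$$T(xK-Kx)T^*=TxG-GxT^*=xG-Gx .$$

Write $\Xi=\sum_j g_jh_j$, where $h_j$ runs over the products of the $e_\alpha$ with the coordinate vectors of $R^n$, and the $g_j$ are independent standard normal variables. The last identity says that

$$\sum_j (T\partial h_j)(z)\,(Th_j)(z')^{\top}=-2\big(x(z)-x(z')\big)G(z,z'). \tag{2.5}$$

Put $\Gamma(z,z')=\mathbf E[e^{-B}p(z)\cdot G(z,z')p(z')]$. In

$$\mathbf E\big[e^{-B}p(z)\cdot(T\partial\Xi)(z)\big]=\sum_j\mathbf E\big[g_j\,e^{-B}p(z)\cdot(T\partial h_j)(z)\big]$$

integrate the $j$th term by parts in $g_j$, using $\partial\varphi/\partial g_j=Th_j$. All series converge absolutely, by the summability of the norms of the $e_\alpha$. When the derivative falls on $p(z)$ or on $T$, summation over $j$ produces the kernel (2.5) at two equal points, where it vanishes. Only the derivative of $e^{-B}$ remains, and so

$$\mathbf E\big[e^{-B}p(z)\cdot(T\partial\Xi)(z)\big]=-2\int\big(x(z)-x(z')\big)\,w'(|z'|^2)\,\Gamma(z,z')\,d\mu(z'). \tag{2.6}$$

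On the other hand, $\varphi=\Xi-K(wp)$ by (2.2), and $K$ is a convolution. Differentiating and applying $T$ we find

$$T\partial\Xi=\partial\varphi+2G(xw'p).$$

When this is inserted in (2.6), the terms containing $x(z')$ cancel. The second coordinate is treated in the same way. We obtain

$$\nabla \Psi(z)=-2z\,\Theta(z),\quad\text{where}\quad \Psi(z)=\mathbf E\big[e^{-B}V(\varphi(z))\big],\quad \Theta(z)=\int w'(|z'|^2)\,\Gamma(z,z')\,d\mu(z').$$

Thus $d\Psi/ds=-\Theta$ on every ray from the origin.

Now move $w$ along the segment joining it to $w(\cdot/\tau)$, where $0<\tau<1$. The direction $\dot w$ of this segment vanishes at $0$. The variation of $\varphi$ is $-G(\dot wp)$. Hence at every point of the segment the derivative of $\mathbf Ee^{-B}$ equals

$$\int(\dot w'\,\Psi-\dot w\,\Theta)\,d\mu=\int_0^{2\pi}\!\!\int_0^\infty\frac{d}{ds}(\dot w\Psi)\,ds\,\frac{d\theta}{2\pi}=0 .$$

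So $\mathbf Ee^{-B(w(\cdot/\tau))}$ does not depend on $\tau$. As $\tau\to0$, the minimizer tends to $0$ by (2.2), and $B$ tends to $w(0)V(\Xi(0))$. Bounded convergence gives (2.3).

A Lipschitz weight is a limit of smooth weights $w_i$, with supports in a common interval, such that $w_i'\to w'$ in $L^1$. By strong convexity the minimizers differ by at most $\sup|\nabla V|\int|w_i-w|\,ds$. Hence $B(w_i)\to B(w)$, and (2.3) holds for $w$. ∎

We record two facts about $\mathcal E$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[0,\infty)$. For $\chi_\tau(s)=\chi(s-\tau)$ we have $\frac d{d\tau}\mathcal E(\chi_\tau)=B(\chi_\tau)$. The means of $\mathcal E(\chi_\delta)$ and of $\mathcal E_S-\mathcal E(\chi_S)$ tend to zero with $\delta$, because the weights concerned differ on a set of measure $\delta$. Therefore

$$\mathbf E\,\mathcal E_S=\lim_{\delta\to0}\int_\delta^S\mathbf E B(\chi_\tau)\,d\tau\ \ge\ S\,W(V). \tag{2.7}$$

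The last step uses (2.3) and Jensen's inequality.

Next, a shift of $g$ by $h\in\mathcal H$ changes $\sqrt{2\mathcal E(w)}$ by at most $|h|$, since $u$ can be replaced by $u-h$. Such a function has variance at most $1$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ (see [4], [14]). Consequently, for $M\ge1$,

$$|\mathcal E(w)-\mathbf E\,\mathcal E(w)|\le M\sqrt{2\mathbf E\,\mathcal E(w)}+M^2/2 \tag{2.8}$$

outside an event of probability at most $2e^{-(M-1)^2/2}$.

The next estimate allows $V$ to be exponentially steep. This is why only $\log(R/r)$ occurs in Theorem 2.

**Theorem 5.** *Let $M\ge C$ be an integer and $S=M^{24}$. If $V$ is regular, $W(V)\le2M$ and $\int V d\gamma\le e^{5M}$, then with probability at least $1-2e^{-(M-1)^2/2}$*

$$\mathcal E_S/S=W(V)+O(M^{-2}).$$

Proof. Write $W=W(V)$. Put $\varepsilon=M^{-3}$, $t=S/M^8$ and $k=M^8+M^5$, so that $kt=(1+\varepsilon)S$. Let $Y_j$ be a sum of $j$ independent exponential variables of mean $1$, and define

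$$w_j(s)=P(s+tY_j\le S)\qquad(j=0,\dots,k).$$

Then $w_0=1_{[0,S]}$, the other $w_j$ are Lipschitz weights, and $w_{j-1}=w_j-tw_j'$ almost everywhere. Using the minimizer for $w_j$ as a competitor for $w_{j-1}$ we get

$$\mathcal E(w_{j-1})\le\mathcal E(w_j)+tB(w_j). \tag{2.9}$$

Since $w_j(0)\le1$, Theorem 4 gives $\mathbf Ee^{-B(w_j)}\ge e^{-W}$. As $B\ge0$, it follows that

$$P\big(B(w_j)\le W+\varepsilon\big)\ge e^{-W}(1-e^{-\varepsilon})>4e^{-(M-1)^2/2}.$$

So there is a sample point at which $B(w_j)\le W+\varepsilon$ and (2.8) holds for both $w_{j-1}$ and $w_j$. Put $\sigma^2=2\mathbf E\,\mathcal E_S$ and note that $\mathcal E(w_j)\le\mathcal E_S$. At that point (2.9) yields

$$\mathbf E\,\mathcal E(w_{j-1})\le\mathbf E\,\mathcal E(w_j)+t(W+\varepsilon)+2M\sigma+M^2 .$$

The number $w_k(0)$ is the probability that a Poisson variable of mean $M^8$ is at least $k$, which is at most $e^{-M^2/3}$. Taking $u=0$ we see that $\mathbf E\,\mathcal E(w_k)\le Se^{5M-M^2/3}\le1$. Summation over $j$ gives

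$$\sigma^2/2\le(1+\varepsilon)S(W+\varepsilon)+O(M^9\sigma+M^{10}).$$

This implies first $\sigma=O(\sqrt{SM})$, and then $\mathbf E\,\mathcal E_S/S\le W+O(M^{-2})$. Now apply (2.7) and (2.8). ∎

When $W(V)$ is very small we need a relative estimate. The following one holds in the mean and does not involve the dimension.

**Theorem 6.** *Let $V\ge0$ be convex, and let $\sqrt{2V}$ have Lipschitz constant $L$. In* (1.2) *take $S=N^{2/3}$, and choose the $z_k$ independently and uniformly in $D_S$. Then*

$$|\mathbf E\,\widehat W(V)-W(V)|\le L^2N^{-1/3}\,W(V).$$

Proof. The hypothesis is preserved by passing to $\inf_h\{V(\cdot-h)+j|h|\}$ and by mollifying. This gives regular functions, bounded by $V+1$, which converge to $V$ locally uniformly. By dominated convergence we may assume that $V$ is regular. Then $|\nabla V|^2\le2L^2V$.

Let $B=B(\chi_\tau)$ with $\tau>\delta$. The measure $d\nu=-\chi_\tau'\,d\mu$ is a rotation invariant probability measure on the ring $\tau-\delta\le|z|^2\le\tau$. For $z$ in this ring,

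$$\int K(z,z')\,d\nu(z')\le\frac1{2\pi}\int_{-\infty}^\infty e^{-4(\tau-\delta)\theta^2/\pi^2}d\theta\le\kappa:=\frac1{2\sqrt{\tau-\delta}} .$$

Since $T\varphi_h=\varphi_{\mathcal A^{-1}h}$, the gradient of $B$ with respect to $g$ is $\mathcal A^{-1}\int e\otimes p\,d\nu$. Therefore

$$|\nabla B|^2\le\kappa\int|p|^2d\nu\le2L^2\kappa B.$$

We use Herbst's argument [14]. The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}e^{-\lambda B}\le\frac{\lambda^2}2\mathbf E[|\nabla B|^2e^{-\lambda B}]$. For $\psi(\lambda)=-\log\mathbf Ee^{-\lambda B}$ it gives $\psi\le\lambda(1+L^2\kappa\lambda)\psi'$. Hence $\psi(\lambda)(1+L^2\kappa\lambda)/\lambda$ is nondecreasing. Comparing $\lambda\to0$ with $\lambda=1$ and using (2.3), we get $\mathbf EB\le(1+L^2\kappa)W(V)$. By (2.7),

$$W(V)\le\mathbf E\,\mathcal E_S/S\le(1+L^2S^{-1/2})\,W(V). \tag{2.10}$$

Now fix $g$, and let $u,\varphi,p$ belong to $\mathcal E_S$. Put

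$$Z=\frac{|u|^2}{2S}+\frac1N\sum_kV(\varphi(z_k)),\qquad v=\frac1N\sum_k e(z_k)\otimes p(z_k).$$

Their means over the $z_k$ are $\mathcal E_S/S$ and $-u/S$. In (2.1), bound each $V$ from below by its tangent plane at $\varphi(z_k)$ and minimize. This gives the first of the inequalities

$$Z-\tfrac S2\,|v+u/S|^2\le\widehat W(V)\le Z,$$

and the second is clear. The mean of $|v+u/S|^2$ is at most $(NS)^{-1}\int_{D_S}|p|^2d\mu\le2L^2\mathcal E_S/(NS)$. So the mean of $\widehat W(V)$ lies between $(1-L^2S/N)\mathcal E_S/S$ and $\mathcal E_S/S$. Together with (2.10) this proves the assertion. ∎

**3. Proofs of Theorems 3 and 2.** For Theorem 3 we must pass from the disc to finitely many points, although $V$ may be infinite outside a very thin set. We do this in a norm adapted to $V$.

Proof of Theorem 3. Throughout, $M$ is sufficiently large. Put

$$S=M^{24},\qquad \eta=S^{-3},\qquad J=S^{26},\qquad N=J^2 .$$

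Divide the ranges $[0,S]$ of $|z|^2$ and $[0,2\pi]$ of the angle into $J$ equal parts each. This divides $D_S$ into $N$ cells of equal measure and of diameter at most $8\sqrt{S/J}$. Let $z_k$ be the midpoint of the $k$th cell in these coordinates.

a) *An adapted norm.* We have $\gamma(|y|>M)\le e^{-M^2/4}$. Since $W(V)\le M$, the set where $V\le M+1$ and $|y|\le M$ has measure at least $e^{-M-1}$. Choose $y_0$ in this set. The set lies in the convex body $Q=\{y:V(y)+|y|\le6M\}$.

By John's theorem [11] there are a point $c$ and an ellipsoid $E$ centred at $0$ with $c+E\subset Q\subset c+nE$. Let $\|\cdot\|$ be the norm with unit ball $E$. Then

$$|c|\le6M,\qquad\|h\|\le e^{2M}|h|,\qquad\|y-c\|\le3M+V(y)+|y|. \tag{3.1}$$

For the second inequality, let $\varrho$ be the shortest semiaxis of $E$. Then $Q$ lies in a slab of width $2n\varrho$, so $e^{-M-1}\le n\varrho$. For the third, let $V(y)<\infty$ and $\lambda=3M/(3M+V(y)+|y|)$. Then $y_0+\lambda(y-y_0)\in Q$, whence $\|y-c\|\le n+2n/\lambda$.

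Write $y^*=(1-\eta)y+\eta c$. Since $V\le6M$ on $c+E$, convexity gives

$$V(y^*+h)\le V(y)+6M\eta\qquad\text{if }\|h\|\le\eta. \tag{3.2}$$

b) *A regular approximation.* Let $V_1(y)=\min_{y'}\{V(y')+e^{4M}|y-y'|\}$. Let $\widetilde V$ be a mollification of $V_1$ with $|\widetilde V-V_1|\le\eta$. Then $\widetilde V$ is regular, $\widetilde V\le V+\eta$, and $\int\widetilde Vd\gamma\le e^{5M}$.

If $\widetilde V(y)\le e^M$, the minimizing $y'$ satisfies $\|y-y'\|\le2e^{-M}\le\eta/2$. Applying (3.2) to $y'$ we get

$$V(y^*+h)\le\widetilde V(y)+7M\eta\qquad\text{if }\ \widetilde V(y)\le e^M,\ \ \|h\|\le\eta/2. \tag{3.3}$$

The region where $|y|>M$ or $\widetilde V>e^M$ contributes $O(e^{-M^2/4})$ to $\int e^{-\widetilde V}d\gamma$. On the rest, use (3.3) with $h=0$ and take $y^*$ as the new variable. The Jacobian and the change of density give a factor $e^{O(M^2\eta)}$. Together with $\widetilde V\le V+\eta$ this shows that $W(\widetilde V)=W(V)+O(M^2\eta)$.

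From now on $\mathcal E_S$ is formed with $\widetilde V$. By Theorem 5 and the Gaussian tail bound, with probability at least $1-e^{-M}$ we have

$$\mathcal E_S/S=W(V)+O(M^{-2})\qquad\text{and}\qquad|g_\alpha|\le M(1+|\alpha|)\ \text{ for all }\alpha. \tag{3.4}$$

We fix such a $g$ and prove that $\widehat W(V)=\mathcal E_S/S+O(M^{-2})$.

c) *Oscillation on a cell.* For $z\in D_S$ and $j>41S$,

$$\sum_{|\alpha|=j}e_\alpha(z)^2\le(2S)^j/j!\le e^{-2j}.$$

Let $g^0\in\mathcal H$ consist of the $g_\alpha$ with $|\alpha|\le41S$. By (3.4),

$$|g^0|=O(MS^2),\qquad|\Xi-\varphi_{g^0}|\le e^{-S}\ \text{ on }D_S. \tag{3.5}$$

Let $|u|\le S$ and $\varphi=\Xi+\varphi_u$. Then $|\varphi|\le S^3$ on $D_S$. Suppose that there are points $z_k'$, one in each cell, with

$$\frac1N\sum_k\|\varphi(z_k')-c\|\le2S^3. \tag{3.6}$$

We claim that

$$\|\varphi(z)-\varphi(z')\|\le\eta/4\qquad\text{whenever $z,z'$ lie in the same cell.} \tag{3.7}$$

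Put $v=g^0+u$. For $z\in D_S$ and complex $\lambda$ with $|\lambda|\le e$, the Cauchy–Schwarz inequality gives $|\varphi_v(\lambda z)|\le S^3e^{2e^2S}$. By Cauchy's estimate, the homogeneous part of degree $j$ of $\varphi_v$ is at most $S^3e^{2e^2S-j}$ on $D_S$. Since $2e^2<15$, there is a polynomial map $\Pi$ of degree at most $d=16S$ with $|\varphi-c-\Pi|\le2e^{-S}$ on $D_S$. In particular $\|\varphi-c-\Pi\|\le\eta/16$ there.

Let $\Lambda$ be the maximum of $\|\Pi\|$ on $D_S$, attained at $z_0$. KELLOGG's inequality [12] states that a real polynomial of degree $d$, bounded by $1$ in absolute value on the unit ball, has gradient of length at most $d^2$ there. Applied to linear functionals of $\Pi$, it gives

$$\|\Pi(z)-\Pi(z')\|\le d^2\Lambda\,|z-z'|/\sqrt S\qquad(z,z'\in D_S).$$

Hence $\|\Pi\|\ge\Lambda/2$ on every cell that comes within $\sqrt S/(4d^2)$ of $z_0$. These cells cover a disc of radius $\sqrt S/(8d^2)$, so there are at least $N/(64d^4)$ of them. Now (3.6) implies $\Lambda=O(S^7)$. The oscillation of $\Pi$ on a cell is therefore $O(S^9/\sqrt J)=O(S^{-4})$, which proves (3.7).

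d) *Contraction towards $c$.* Put $o=\int_{D_{4S}}e(z)\otimes c\,d\mu(z)$. Then $|o|\le24MS$, and $|\varphi_o-c|\le6Me^{-S}$ on $D_S$. For $u$ and $\varphi$ as in c), define

$$u'=(1-\eta)u-\eta g^0+\eta o,\qquad\varphi'=\Xi+\varphi_{u'} .$$

We have $\varphi'-\varphi^*=\eta(\Xi-\varphi_{g^0})+\eta(\varphi_o-c)$. By (3.1) and (3.5),

$$|u'|\le|u|+1,\qquad\|\varphi'(z)-\varphi(z)^*\|\le\eta/4\quad(z\in D_S). \tag{3.8}$$

e) *Comparison of the two minima.* First let $u$ be the minimizer for $\mathcal E_S$, so that $|u|=O(\sqrt{SM})$. In each cell choose $z_k'$ at which $\widetilde V(\varphi)$ does not exceed its average over the cell. The numbers $\widetilde V(\varphi(z_k'))$ have average at most $M+1$, so each is at most $N(M+1)\le e^M$. By (3.3) with $h=0$, and (3.1) applied to $\varphi(z_k')^*$, condition (3.6) holds. Then (3.7), (3.8) and (3.3) give

$$V(\varphi'(z_k))\le\widetilde V(\varphi(z_k'))+7M\eta.$$

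Using $u'$ in (2.1) we obtain

$$\widehat W(V)\le\frac{\mathcal E_S}S+7M\eta+\frac{2|u|+1}{2S}=\frac{\mathcal E_S}S+O(M^{-2}).$$

Next let $u$ be the minimizer in (2.1). By the bound just proved, $|u|=O(\sqrt{SM})$, and (3.1) gives (3.6) with $z_k'=z_k$. For $z$ in the $k$th cell, (3.7), (3.8) and (3.2) yield

$$\widetilde V(\varphi'(z))\le V(\varphi'(z))+\eta\le V(\varphi(z_k))+7M\eta .$$

Using $u'$ as a competitor for $\mathcal E_S$ we obtain $\mathcal E_S/S\le\widehat W(V)+O(M^{-2})$.

Thus $\widehat W(V)=W(V)+O(M^{-2})$ on the event (3.4), which is more than was asserted. ∎

**Remark.** Let $q=\sum_{i=1}^d\ell_i^2$ with affine $\ell_i$. Replace each $\ell_i^2$ by the maximum of $2t\ell_i-t^2$ over the multiples $t$ of $1/(Md)$ in $[-M,M]$. The result is a polyhedral function $\tilde q\ge0$, of size $O(M^2d^2)$ apart from the original variables, and

$$\min(q,M^2)-M^{-2}\le\tilde q\le q. \tag{3.9}$$

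The function $q$ in (1.2) is such a sum, with $d=nN$. Hence Theorem 3 remains true with $\tilde q$ in place of $q$. In both versions $\widehat W(V)$ is nonnegative and nondecreasing in $V$. Moreover $\widehat W(V(x,\cdot))$ is convex in $x$ if $V$ is jointly convex.

Proof of Theorem 2. Put $\sigma=R/\sqrt\varepsilon$ and $V_x(y)=-\log f(x,\sigma y)$. Whenever the integral is positive,

$$0\le W(V_x)+\log\int f(x,y)\,dy-\frac n2\log(2\pi\sigma^2)\le\frac\varepsilon2. \tag{3.10}$$

Let $X'$ be the union of the balls of radius $r/2$ centred in $X$. For $x\in X'$ we have $f(x,\cdot)\ge a$ on a cube of side $r/\sqrt n$. So we can choose $M$, polynomially bounded in $m+n+1/\varepsilon+\log\frac R{ar}$ and independent of $f$, such that

$$W(V_x)\le M\ \text{ on }X',\qquad M\ge6/\varepsilon,\qquad(17M^2R/r)^me^{-M}\le\varepsilon .$$

The set $X'$ contains a net of mesh $\varrho=r/(8M^2)$ with at most $(17M^2R/r)^m$ points. By Theorem 3, with probability at least $1-\varepsilon$ we have $|\widehat W(V_x)-W(V_x)|\le1/M$ at all of them.

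Both functions of $x$ are convex, the second by Theorem 1. So both take values in $[0,M+1]$ on the convex hull of the net. Comparing support functions, we see that this hull contains the ball of radius $r/2-\varrho$ about any $x\in X$. Between $x$ and a nearest point of the net, each function therefore changes by at most $4(M+1)\varrho/r\le1/M$. Hence

$$|\widehat W(V_x)-W(V_x)|\le3/M\le\varepsilon/2\qquad(x\in X).$$

In view of (3.10), inequality (1.1) holds with the function $q(y/\sigma)-\frac n2\log(2\pi\sigma^2)$. The same proof applies to $\tilde q$. ∎

**4. Volumes and probabilistic constraints.** We give three applications. The programs in them are constructed at random, and we state only their existence. The matrix $A$ is of order $m\times n$ and has nonzero rows.

**Theorem 7.** *Let $0<\varepsilon<1$ and $0<r<R$. There are $N$ and a polyhedral convex function $q$, with $N$ and the size of $q$ at most $(m+n+1/\varepsilon+\log\frac Rr)^C$, such that the optimum of the linear program*

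$$\text{maximize }\ -q(y_1,\dots,y_N)\quad\text{subject to}\quad Ay_k\le b\quad(k=1,\dots,N) \tag{4.1}$$

*differs from $\log\operatorname{vol}\{y:Ay\le b\}$ by at most $\varepsilon$. This holds for every $b$ such that the polytope lies in the ball of radius $R$ about the origin and contains a ball of radius $r$.*

Proof. We may assume that the rows of $A$ are unit vectors. Both quantities depend on $b$ only through the polytope, so we may also assume $|b_i|\le R$. Apply Theorem 2 to the indicator function of

$$\{(b,y):Ay\le b,\ |y|\le R,\ \max_i|b_i|\le2R\},$$

with $a=1$ and the radii $r/2$ and $3R\sqrt m$. Every $b$ under consideration belongs to $X$. ∎

For probabilistic constraints no assumption on radii is needed.

**Theorem 8.** *Let $\zeta$ have density $e^{-U}$ on $R^n$, with $U$ convex and lower semicontinuous. Put $F(b)=P(A\zeta\le b)$, and let $0<p<1$, $0<\varepsilon\le\frac12$. There are $N\le(m+n+1/\varepsilon+\log\frac1p)^C$ and a convex quadratic function $q$ such that the set $X$ of those $b$ for which the system*

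$$Ay_k\le b\quad(k=1,\dots,N),\qquad\frac1N\sum_kU(y_k)+q(y_1,\dots,y_N)\le0 \tag{4.2}$$

*is solvable satisfies*

$$\{F\ge p\}\subset X\subset\{F\ge(1-\varepsilon)p\}. \tag{4.3}$$

*If $\zeta$ is normal,* (4.3) *holds for some polyhedron $X$ of size polynomial in the same parameters. If $U$ is polyhedral, this is true with the size of $U$ as a further parameter.*

Proof. The form of (4.2) is invariant under affine changes of $\zeta$. So assume that $\zeta$ has mean $0$ and covariance $\theta^2I$, where $\theta^2=\varepsilon p/(10n)$. Let $U_0=\min U$. A logarithmic concave density with identity covariance is at most $2^{8n}n^{n/2}$ [16, Theorem 5.14]. Hence

$$\kappa:=\frac n2\log2\pi-U_0\le Cn\log\frac{n}{\varepsilon p}.$$

Let $V_b=U-U_0$ on $\{Ay\le b\}$ and $V_b=\infty$ elsewhere. Then

$$e^{\kappa-W(V_b)}=\mathbf E\big[e^{-|\zeta|^2/2}\,1_{A\zeta\le b}\big]\in\big[F(b)-\varepsilon p/20,\ F(b)\big].$$

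The function $\widehat F(b)=e^{\kappa-\widehat W(V_b)}$ is nondecreasing in each coordinate.

Put $l=\lceil20m/(\varepsilon p)\rceil$. Form a grid whose $i$th coordinate runs through quantiles of $(A\zeta)_i$ of orders $0,1/l,\dots,1$, the extreme ones being $\pm\infty$. One step in one coordinate changes $F$ by at most $1/l$. The grid has $(l+1)^m$ points. So Theorem 3, with a polynomially bounded $M\ge40/\varepsilon$, provides a realization of $q$ for which

$$|\widehat F/F-1|\le\varepsilon/8\quad\text{at all grid points with }F\ge(1-\varepsilon)p .$$

Define $X=\{\widehat F\ge(1-\varepsilon/2)p\}$. After a constant is added to $q$, this set is given by (4.2).

If $F(b)\ge p$, round $b$ down to the grid. At the new point $F\ge(1-\varepsilon/20)p$, and so $b\in X$.

If $F(b)<(1-\varepsilon)p$, round $b$ up. If necessary, raise its coordinates one step at a time until $F$ lies between $(1-\varepsilon)p$ and $(1-19\varepsilon/20)p$. At that point $\widehat F<(1-\varepsilon/2)p$, and so $b\notin X$. This proves (4.3).

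If $U$ is polyhedral, use $\tilde q$ throughout. If $\zeta$ is normal, then $q+\frac1N\sum(U(y_k)-U_0)$, with $q$ from (1.2), is a sum of squares, and we apply (3.9) to this sum. ∎

When $p=1-\delta$ is close to $1$, Theorem 8 is informative only for $\varepsilon$ of order $\delta$ or smaller. For the normal distribution the resulting dependence on $1/\delta$ can be reduced to $\log(1/\delta)$.

**Theorem 9.** *Let $F$ be a normal distribution function on $R^m$ with positive variances and an arbitrary, possibly singular, covariance matrix. Let $0<\delta\le\frac12$ and $0<\varepsilon<1$. There is a polyhedron $X$ of size at most $(m+1/\varepsilon+\log\frac1\delta)^C$ such that*

$$\{F\ge1-\delta\}\subset X\subset\{F\ge1-(1+\varepsilon)\delta\}.$$

Proof. It suffices to treat small $\varepsilon$ and to obtain $1+O(\varepsilon)$ in place of $1+\varepsilon$. We may assume that $F(b)=\gamma\{y:a_i\cdot y\le b_i,\ i=1,\dots,m\}$ with unit vectors $a_i\in R^m$.

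Let $\beta\ge0$ be the standard normal quantile of order $1-\delta$. The usual tail estimates give $\beta^2\le2\log(1/\delta)$ and $e^{-\beta^2/2}\le3(1+\beta)\delta$. If $F(b)\ge1-\delta$, then $b_i\ge\beta$ for all $i$. We include these inequalities in the description of $X$.

Put $l=\lceil m/\varepsilon\rceil$. Consider the grid in $[\beta,\infty]^m$ whose coordinates have normal tail probabilities $0,\delta/l,\dots,\delta$. One step changes $F$ by at most $\varepsilon\delta/m$. Let $\mathcal G$ be the set of grid points with $F\ge1-3\delta/2$. Define

$$L=\frac{m(1+\beta)}\varepsilon,\qquad V_b(y)=\frac{L^2}2\max_i\,(a_i\cdot y-b_i)_+^2,\qquad N=\lceil L^6/\varepsilon^3\rceil .$$

Estimating the contribution of each violated row separately, we get

$$0\le\int e^{-V_b}d\gamma-F(b)\le\frac{m\,e^{-\beta^2/2}}{2L}\le2\varepsilon\delta .$$

Theorem 6 now shows that

$$\mathbf E\,\widehat W(V_b)=-\log F(b)+O(\varepsilon\delta)\qquad(b\in\mathcal G). \tag{4.4}$$

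We approximate this mean by importance sampling. Put $\lambda=1+\beta$, and multiply the joint distribution of the $z_k$ and $\xi_k$ by the density

$$\varrho=\frac1{mN}\sum_{i,k}\exp(\lambda\,a_i\cdot\xi_k-\lambda^2/2).$$

Under the new distribution, $Z_b=\widehat W(V_b)/\varrho$ has the mean (4.4). Let $t=\max_{i,k}a_i\cdot\xi_k-\beta$. Taking $y_k=\xi_k$ in (1.2) we find

$$0\le Z_b\le\tfrac12mNL^2\,t_+^2\,e^{-\lambda t}\,e^{(1-\beta^2)/2}=O(mNL^2\lambda\delta).$$

By Hoeffding's inequality, the average of $O\big((mNL^2\lambda/\varepsilon)^2\,m\log(l+1)\big)$ independent copies of $Z_b$ is, with positive probability, within $\varepsilon\delta$ of its mean at all points of $\mathcal G$. Fix such a realization.

This average is the minimum of a sum of squares of affine functions of variables $y_k^{(j)},t_k^{(j)}$, where $j$ numbers the copies. The constraints are

$$t_k^{(j)}\ge0,\qquad t_k^{(j)}\ge a_i\cdot y_k^{(j)}-b_i .$$

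Apply (3.9), with $M=\lceil1/\varepsilon\rceil$, to the sum of squares divided by $\delta$. We obtain a nonincreasing polyhedral convex function $\omega(b)$ of polynomial size, and an absolute constant $C_1$, such that

$$|\omega+\log F|\le C_1\varepsilon\delta\quad\text{on }\mathcal G.$$

Put

$$X=\{b:\ b_i\ge\beta\text{ for all }i,\quad\omega(b)\le-\log(1-\delta)+(C_1+4)\varepsilon\delta\}.$$

If $F(b)\ge1-\delta$, rounding down gives a point of $\mathcal G$ with $F\ge1-\delta-\varepsilon\delta$. Hence $b\in X$.

Finally, suppose that all $b_i\ge\beta$ and $1-F(b)>\delta+(2C_1+6)\varepsilon\delta$. Rounding up, and raising coordinates one step at a time, we reach a grid point at which $1-F-\delta$ lies between $(2C_1+5)\varepsilon\delta$ and $(2C_1+6)\varepsilon\delta$. For small $\varepsilon$ this point belongs to $\mathcal G$, and there $\omega\ge-\log(1-\delta)+(C_1+5)\varepsilon\delta$. Hence $b\notin X$. ∎
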